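# Trustworthy Average Consensus against Coalitions of Unknown Diameter, with Worst-Case Optimal Broadcast Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers average consensus in a synchronous network with fixed bidirectional links and initial values in a known finite range. Malicious nodes may be neighbors and may collude. The only topological requirement is that the trustworthy nodes induce a connected graph. A node can broadcast to everyone within $r$ hops, and it knows the topology within twice the range it uses. Let $d$ be the largest diameter of a connected set of malicious nodes. We give a deterministic algorithm that is not told $d$, tolerates any number of malicious nodes, and never uses a range above $d+2$. After polynomially many rounds and bits, all trustworthy nodes decide on the same average of their own values and of in-range values chosen by some malicious nodes. On a ring, range $d+1$ is insufficient even if $d$ is known. If the trustworthy nodes are a majority, a randomized algorithm with range at most $6d+4$ limits the attackers' influence to the same extent with high probability. In it, each node transmits only polylogarithmically many bits per neighbor, however many nodes misbehave. Both algorithms use only one-hop broadcasts when nobody misbehaves.

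## I. Introduction and Motivation

Distributed averaging underlies many estimation and coordination tasks [2], and a single node that falsifies its updates can determine the outcome. One defense lets each node overhear its two-hop neighbors and recompute the updates of its immediate neighbors [3]. Hadjicostis and Domínguez-García [1] showed that such checks can be infrequent and that the past influence of a detected node can be removed (see also [4]). Their scheme places no bound on the number of malicious nodes. It requires that the trustworthy nodes induce a connected graph and that *no two malicious nodes be neighbors*. They show that two adjacent colluders defeat it, and they leave this case for future work.

This paper removes the non-adjacency requirement without adding any connectivity. As in [1], the expensive resource is the transmission range. Larger coalitions call for a larger range, but the nodes do not know how large the coalitions are. Simply raising the range upon complaint would let one malicious node force everyone to transmit at full power.

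Let $d$ be the largest diameter of a connected set of malicious nodes, so that [1] treats $d=0$ with range two. We assume synchronous multi-hop broadcast, knowledge of the topology within twice the range in use, bounded integer values, and a connected trustworthy subgraph. We prove the following.

- **Range $d+2$ suffices when $d$ is unknown** (Theorem 2). The algorithm is deterministic and needs no trustworthy majority. It uses polynomially many rounds and bits, although its local computation can be exponential in the number of nodes within range.
- **Range $d+2$ is necessary on a ring**, even for randomized algorithms that know $d$ (Theorem 1). Thus, in the worst case over graphs, ignorance of the coalitions costs no range at all.
- **Range $6d+4$ permits polylogarithmic communication** (Theorem 3), given a trustworthy majority and a small error probability. The bound on transmitted bits does not depend on the number of malicious nodes.

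Earlier treatments of adjacent attackers rely on a known fault bound and on redundant paths. Sundaram and Hadjicostis [6] tolerate $f$ malicious nodes in $(2f+1)$-connected graphs, and Khan, Naqvi, and Vaidya [7] determine the connectivity needed for Byzantine agreement under local broadcast. The closest averaging result is due to Yuan and Ishii [5]. It allows adjacent attackers, but it needs either a secure service that notifies all nodes of each detection, or enough two-hop paths to outvote the attackers. The cut conditions of [8] apply when the family of possible malicious sets is known. The control zones of [9] confine clusters of faults that have a correct boundary. Here there may be no second path between two trustworthy nodes, and a node may have only one trustworthy neighbor.

With cryptography and a trusted base station, Chan, Perrig, and Song [10] detect tampering with a sum at polylogarithmic cost. Haghani et al. [11] add recovery, at a cost of $O(N)$ per faulty node in a network of $N$ nodes. Theorem 3 recovers at polylogarithmic total cost per neighbor, using extended range in place of secret keys and trusted parties.

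We borrow several ideas. Removing disputed links appears in [1] and in dispute control [12]. Using alarm times as degrees of confidence adapts graded broadcast [13], [14]. The subroutine of Section VI-A combines the range-checked sum tree of [10], level-by-level hashing [15], hashing with fresh public randomness [16], and the lightest-bin method [17]. The lower bound is a simulation argument in the style of [7], [18]. The contribution is a trust evaluation rule that never separates trustworthy neighbors, even when the range is too small, and the range-adaptive algorithms built on it.

Section II gives the model. Section III formulates the problem and proves the lower bound. Section IV presents the trust evaluation rule. Sections V and VI give the two algorithms, and Section VII concludes.

## II. Mathematical Background and Notation

### A. Graph-Theoretic Notions and Communication Topology

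The network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. We write $B(v,r)$ for the set of nodes within $r$ hops of $v$. The *diameter* of a set of nodes is the largest distance in $\mathcal G$ between two of them. Paths have no repeated nodes.

The following extends the two-hop model of [1] to other ranges.

**Assumption 1.** The nodes know $N$ and operate in synchronous rounds. For any $r\ge1$, a node $v$ can make an *$r$-hop broadcast*. Exactly the nodes in $B(v,r)$ receive it, and they all obtain the same message, the identity of $v$, and $r$. This holds whether or not $v$ is malicious. A node that uses range $r$ knows the subgraph induced by $B(v,2r)$.

Each round of our algorithms has a prescribed range, and a broadcast at any other range counts as silence. Missing or malformed data are replaced by fixed defaults.

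### B. Malicious Nodes

The nodes are divided in advance into a trustworthy set $\mathcal V_T$ and a malicious set $\mathcal V_M$. The malicious nodes act jointly and have unlimited computing power. They know the graph, all initial values, and everything that has happened so far, including all random draws. They cannot predict future draws.

**Assumption 2.** The graph $\mathcal G_T$ induced by $\mathcal V_T$ is nonempty and connected.

**Definition 1.** A *coalition* is a connected component of the graph induced by $\mathcal V_M$. We denote by $d$ the largest diameter of a coalition, with $d=0$ if $\mathcal V_M$ is empty.

## III. Trustworthy Averaging with Colluding Neighbors

### A. Problem Formulation

Each node $v$ has a value $x_v\in\{0,\dots,Q\}$, where $Q\ge1$ is known. The trustworthy nodes must all decide on the same admissible number.

**Definition 2.** A number $y$ is *admissible* if

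$$\sum_{v\in\mathcal V_T}x_v\;\le\;Ny\;\le\;\sum_{v\in\mathcal V_T}x_v+Q\,|\mathcal V_M|. \tag{1}$$

This is the security notion of [10]: all trustworthy values are counted exactly, and the malicious nodes can only choose their own contributions within the range. An average of in-range values over any set containing $\mathcal V_T$, with the true values on $\mathcal V_T$, is admissible. To see this, assign that average to the omitted nodes.

Malicious nodes that follow the algorithm with values $0$ or $Q$ attain the two ends of (1). Hence no algorithm that is exact in the absence of misbehavior can guarantee a smaller interval. Such nodes are also counted in [1].

### B. A Lower Bound on the Range

**Theorem 1.** *Let $d\ge0$, and let $\mathcal G$ be a ring with $N\ge3d+5$ nodes, under Assumption 1. Consider any algorithm, possibly randomized, that knows $\mathcal G$ and $d$. There are initial values and an attack by one coalition of diameter $d$, satisfying Assumption 2, for which the following has probability at least $1/2$: some trustworthy node uses a range of at least $d+2$, or fails to output an admissible number.*

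*Proof.* Split the ring into consecutive arcs $A,C_0,F,C_1$, with $|A|=d+2$, $|C_0|=|C_1|=d+1$, and $F\neq\emptyset$. The distance between $A$ and $F$ is $d+2$.

Form a system with two copies $A^0,A^1$ of $A$ and one copy of every other node. The nodes of $A^1$ have value $Q$, and all others have value $0$. Every node runs the algorithm. Broadcasts are delivered according to distances in the ring, except that those of $A^i$ reach only $A^i$ and $C_i$. Stop the system when a node first chooses a range above $d+1$.

For $i\in\{0,1\}$, this system defines an execution on the ring. The real arc is $A^i$, and the malicious set is $C_{1-i}$, whose members simulate $A^{1-i}$ and behave as in the system.

Every node of the system is trustworthy in at least one of the two executions. So if the system is stopped, a trustworthy node exceeds range $d+1$ in one of them. Otherwise, the nodes of $F$ have the same view in both. Admissibility requires $Ny\le(d+1)Q$ in execution $0$ and $Ny\ge(d+2)Q$ in execution $1$, so one of them fails. The two failure probabilities therefore sum to at least one. ∎

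The proof also applies when the output is defined as a limit.

## IV. Distributed Trust Evaluation

A node expresses distrust of a neighbor by announcing that it *cuts* their link. A link is *intact* until one of its endpoints cuts it.

Suppose that a set $Z\subseteq\mathcal V_M$ of *deviant* nodes has broadcast incorrect messages. A deviant node may have only malicious neighbors, which will not cut it off. The trustworthy nodes must then distrust those accomplices as well, without distrusting each other.

Let $\mathcal P$ be a family of paths that contains all single-node paths and is closed under deleting the first node of a longer path. A *witness* is a path in $\mathcal P$ that ends in $Z$ and whose links are all intact.

**Trust evaluation.** In round $s=1,\dots,N$, each node cuts its link to every neighbor that, at the start of the round, is the first node of a witness with fewer than $s$ links. Each cut is announced once.

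In each application we will verify that the nodes hear enough to apply this rule.

**Lemma 1.** *Suppose that all trustworthy nodes perform trust evaluation.*

1. *No trustworthy node cuts a link to a trustworthy neighbor.*
2. *If $\mathcal P$ contains every path of malicious nodes, then afterwards no path of intact links joins $\mathcal V_T$ to $Z$.*

*Proof.* We show by induction that, at the start of round $s$, no trustworthy node is the first node of a witness with fewer than $s$ links. This implies part 1.

The claim holds for $s=1$ because $Z\subseteq\mathcal V_M$. Suppose that, at the start of round $s+1$, a trustworthy $v$ begins a witness with at most $s$ links. Since $v\notin Z$, the witness has a second node $u$. Deleting $v$ leaves a witness with fewer than $s$ links, and its links were also intact at the start of round $s$. Thus $v$ cut its link to $u$ in round $s$, a contradiction.

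For part 2, take a shortest path of intact links from $\mathcal V_T$ to $Z$ after round $N$. All its nodes except the first are malicious, so they form a witness with fewer than $N$ links. The first link was therefore cut by round $N$, a contradiction. ∎

**Example 1.** Consider a path $v',v,m_1,m_2,m_3$ in which only $v',v$ are trustworthy and only $m_3$ is deviant. Suppose that $\mathcal P$ contains all its subpaths. If all witnesses were acted upon at once, $v'$ would distrust $v$. Under the rule above, the witness beginning at $v$ is broken by round 3, whereas $v'$ would not act on it before round 4.

Part 1 of the lemma makes no assumption on the coalitions. It is therefore safe to try a range that may be too small.

## V. Trustworthy Averaging with Optimal Range

### A. Attempts and Alarms

Both algorithms consist of *attempts* $k=0,\dots,K$, held in fixed consecutive time windows with nondecreasing ranges. Let $D\le N$ be a known upper bound on the diameters of the graphs $\mathcal G$ and $\mathcal G_T$. The choice $D=N$ is always valid. Put

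$$\theta_k=(K+4-k)D,\qquad k=0,\dots,K+1 .$$

In attempt $k$, each participant $v$ obtains a result $y_v[k]$ and performs some checks. An *alarm phase* of $\theta_0$ steps follows. A node that failed a check is alarmed at step $0$. A node first alarmed at step $s$ sends an alarm to its neighbors at step $s+1$. Let $a_v[k]$ be the step at which $v$ is first alarmed, or $\infty$ if there is none.

A coalition can time an alarm so that only some trustworthy nodes receive it by a given deadline. The others would miss the next attempt and look like a large coalition. The following rules prevent this from causing further increases of the range.

- **Participation.** Node $v$ takes part in attempt $k$ if and only if it took part in all earlier attempts and $a_v[i]\le\theta_k$ for all $i<k$. This rule applies even after $v$ has decided.
- **Decision.** Node $v$ decides on $y_v[k]$ in the first attempt in which it takes part and has $a_v[k]>2D$.

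An attempt is *full* if all trustworthy nodes take part. All attempts before a full attempt are full. We will establish three properties.

- **(P1)** In a full attempt $k$, trustworthy nodes $v,w$ satisfy $a_w[k]\le a_v[k]+D$ whenever $a_v[k]+D\le\theta_0$.
- **(P2)** If no trustworthy node fails a check in a full attempt, then all of them obtain the same result. This result is admissible and equals every earlier decision of a trustworthy node.
- **(P3)** For some $k^*\le K$, if attempt $k^*$ is full, then in one of the attempts $0,\dots,k^*$ no trustworthy node is alarmed.

By (P1), the hypothesis of (P2) holds whenever some trustworthy $v$ has $a_v[k]>D$.

**Lemma 2.** *Under (P1) and (P3), every trustworthy node decides by attempt $k^*$, and none takes part in a later attempt. If (P2) also holds, their decisions are equal and admissible.*

*Proof.* We first claim that attempt $k$ is full if some trustworthy $v$ took part in all earlier attempts and has $a_v[i]\le\theta_{k+1}$ for all $i<k$. This is clear for $k=0$. For $k>0$, the earlier attempts are full by induction, since $\theta_{k+1}\le\theta_k$. Then (P1) gives $a_w[i]\le\theta_{k+1}+D=\theta_k$ for every trustworthy $w$ and every $i<k$, proving the claim.

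If a trustworthy $v$ took part in attempt $k^*+1$, attempt $k^*$ would be full by the claim. Also, $v$ would have been alarmed in all attempts up to $k^*$. This contradicts (P3).

A node that is undecided before attempt $k$ has $a_v[i]\le2D\le\theta_{k+1}$ for all $i<k$, so attempt $k$ is full. By (P3), the node decides by attempt $k^*$. It does so in a full attempt with $a_v[k]>2D$, to which (P2) applies. ∎

### B. The Algorithm

Take $D=N$ and $K=N^2$. Attempt $k\ge1$ uses the parameter $\rho=\lfloor(k-1)/N\rfloor$ and range $\rho+2$. The $N$ attempts with the same $\rho$ form a *stage*. All links are restored at the start of a stage, and cuts persist until its end.

Since the trustworthy nodes may be a minority, they cannot protect an earlier decision by voting. They use their alarm times instead. The *record* of $v$ before attempt $k$ consists of $x_v$ and the pairs

$$\big(y_v[i],\,g_v[i]\big),\qquad g_v[i]=\min\{a_v[i],\,2N+1\},\qquad i<k .$$

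Entry $i$ is *confirmed* if $g_v[i]>N$. The *decision* of a record is $y_v[i]$ for the first $i$ with $g_v[i]=2N+1$, if there is one. A record is *well formed* if it has no decision, or if all confirmed entries after that index have the decided value. Two records are *compatible* if both are well formed and, for every $i$:

- $|g_u[i]-g_v[i]|\le1$; and
- $y_u[i]=y_v[i]$ whenever entry $i$ is confirmed in both.

**Algorithm 1** (attempt $k\ge1$ at node $v$; all broadcasts have range $\rho+2$).

1. Broadcast the record.
2. Cut the links to all neighbors whose records are not compatible with it.
3. Listening only over the links that are now intact, do the following.
   - Start a table with one row per node. Only row $v$ is filled, with $x_v$ and the decision of the record, if any.
   - For $N-1$ rounds, broadcast the table and fill empty rows from the neighbors' tables, preferring the neighbor of smallest index. Then broadcast the table once more.
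   - Check that the neighbors' tables equal this one. Check that all decisions in the table are equal and, if there are any, that they equal the value of some confirmed entry of $v$'s record.
   - Let $y_v[k]$ be that decision. If there is none, let $y_v[k]$ be the average of the values in the filled rows.
   - Run the alarm phase.
4. Perform trust evaluation. Here $\mathcal P$ consists of the paths whose node sets have diameter at most $\rho$. A node is deviant if its broadcasts in Steps 2 and 3 differ from those prescribed by its announced record, the state of its links, and its neighbors' broadcasts.

Cuts can be announced only in Steps 2 and 4. Attempt $0$ consists of Steps 1–3 at range one.

Range $\rho+2$ is enough for Step 4. Every path in $\mathcal P$ that begins at a neighbor of $v$ lies in $B(v,\rho+1)$. Hence $v$ hears each node on such a path and all of that node's neighbors. These broadcasts determine whether the path is a witness. The distances that define $\mathcal P$ are known by Assumption 1.

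### C. Proof of Correctness

**Theorem 2.** *Under Assumptions 1 and 2, let the trustworthy nodes run Algorithm 1 with the participation and decision rules. For any number and behavior of malicious nodes:*

1. *All trustworthy nodes decide on the same number $\frac1{|S|}\sum_{v\in S}\tilde x_v$, where $\mathcal V_T\subseteq S\subseteq\mathcal V$, all $\tilde x_v\in\{0,\dots,Q\}$, and $\tilde x_v=x_v$ on $\mathcal V_T$.*
2. *No trustworthy node uses a range above $d+2$. If all nodes follow the algorithm, only range one is used and $S=\mathcal V$.*
3. *The numbers of rounds and of transmitted bits are polynomial in $N$ and $\log Q$.*

*Proof.* *Properties (P1) and (P2).* We prove both by induction over the full attempts, together with the claim that no link of $\mathcal G_T$ is cut.

By (P1) and (P2) for earlier attempts, the records of trustworthy nodes are well formed, and their confirmed entries with the same index agree. Alarms crossed every link of $\mathcal G_T$ in one step, so $|g_u[i]-g_v[i]|\le1$ on these links. Thus Step 2 cuts no link of $\mathcal G_T$. Neither does Step 4, by Lemma 1, since no trustworthy node is deviant. This gives (P1).

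Suppose that no trustworthy node fails a check. Since $\mathcal G_T$ is connected, all trustworthy nodes hold the same table. It contains the true row of each of them, because a node never overwrites its own row.

If the table contains no decision, then no trustworthy node has decided, and the result has the form in part 1. Otherwise, the result equals every earlier trustworthy decision. It also equals a confirmed result of an earlier attempt, which has the form in part 1 by induction. This proves (P2).

*Property (P3).* Consider a full attempt. Let $W$ be the component containing $\mathcal V_T$ in the graph of links that are intact after Step 2. We claim that no node of $W$ is alarmed unless $W$ contains a deviant node.

Suppose that it contains none. Then the records are compatible along every intact link in $W$, and all are well formed. The nodes of $W$ listen only to each other, so they all obtain the table whose rows are those of $W$.

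Let $u\in W$ have a decision at index $i$. Every $w\in W$ is within $N-1$ intact links of $u$, so

$$g_w[i]\ge 2N+1-(N-1)>N .$$

Thus entry $i$ is confirmed throughout $W$, and compatibility gives $y_w[i]=y_u[i]$ for all $w\in W$.

If another node $u'\in W$ has a decision at index $i'\ge i$, the same argument shows that $u$ has a confirmed entry $i'$ with the value decided by $u'$. Since the record of $u$ is well formed, the two decisions coincide. All checks in $W$ therefore succeed, which proves the claim.

Now consider the stage with $\rho=d$. Here $\mathcal P$ contains every path of malicious nodes. By the claim and Lemma 1, each full attempt that alarms a trustworthy node removes at least one malicious node from $W$ for the rest of the stage. The stage has $N>|\mathcal V_M|$ attempts. So (P3) holds with $k^*=N(d+1)\le K$.

*Conclusion.* Lemma 2 gives part 1 and the range bound. If all nodes follow the algorithm, attempt $0$ produces the complete table and no alarm, so no other attempt is held. Finally, there are at most $N^2+1$ attempts, each with $O(N^3)$ rounds and messages of polynomial length. ∎

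**Remark 1.** The search for witnesses may take time exponential in $|B(v,\rho+1)|$. If $\mathcal P$ consists instead of the paths with at most $\rho$ links, breadth-first search suffices, and only the topology within range is needed. The same proof then gives range $\ell+2$, where $\ell$ is the largest number of links in a path of malicious nodes. Under the non-adjacency assumption of [1], both versions use at most two hops.

## VI. Trustworthy Averaging with Polylogarithmic Communication

Algorithm 1 circulates all values and may restart once for each malicious node. We now remove both costs. Throughout this section $|\mathcal V_T|>N/2$, and $\delta\in(0,1/2)$ is the permitted error probability. Put

$$K=\lceil\log_2(D+1)\rceil+1,\qquad \varepsilon=\frac{\delta}{K+1},\qquad L=\log_2\frac{NQ}{\delta}.$$

### A. A One-Hop Routine that Checks Its Result

We first describe a one-hop routine $\mathcal A$ for a single attempt. It moves data by sweeps up and down a spanning tree. Each sweep has a fixed duration and a fixed bit budget per neighbor. We rely on the sweeps being correct only when all nodes follow $\mathcal A$.

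To *publish* an item means to send it down the tree, after which every node checks that its neighbors hold the same item. A node that fails a check continues, with default data if necessary, until the alarm phase.

**Tree.** Build a breadth-first tree rooted at node $1$. Use subtree sizes to give each node its depth-first *position* in $\{0,\dots,N-1\}$.

**Committee.** Let $\lambda=\ln(2N/\varepsilon)$, $b=\max\{1,\lfloor N/(2\lambda)\rfloor\}$, and $m=\lfloor N/b\rfloor$. Then $1\le m\le4\lambda$. Each node draws one of $b$ bins uniformly. By bisection on the bins, the root finds a bin with at most $m$ members. It publishes that bin and its list of members, called the *committee*. Every node that drew this bin checks that it is listed.

**Checked sum.** Let $n=\lceil\log_2N\rceil$, and let $q$ be the least prime above both $NQ$ and $6nN^3(2m+1)/\varepsilon$. The following procedure adds values $z_v\in\{0,\dots,U\}$, where $U\le Q$.

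A *block* of height $h$ consists of the positions $p$ with a given value of $\lfloor p/2^h\rfloor$. For $h\ge1$ it has two halves of height $h-1$, one of which may be empty. A *label* is a vector in $\mathbb F_q^{m+1}$ whose first entry is called its sum. Node $v$ starts with the label $(z_v,v,0,\dots,0)$. For $h=1,\dots,n$, it does the following.

1. It obtains the label of the other half of its block of height $h$, or zero if that half is empty. It checks that this label's sum is at most $U$ times the size of that half. It concatenates the two labels, lower half first, and regards them as the coefficients of a polynomial $P_v^h$ of degree at most $2m+1$.
2. *Only then* does every node draw a uniform key from $\mathbb F_q$. The keys of the committee are collected and published, and each member checks its own.
3. Its new label consists of the total of the two sums and the values of $P_v^h$ at the published keys, padded with zeros.

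Finally, each node checks that its neighbors have the same last label. The sum of that label is the *checked sum*.

When all nodes follow $\mathcal A$, the positions in a subtree form an interval. So at most two blocks of a given height have nodes on both sides of a tree link. One upward and one downward sweep, carrying the labels of the halves of these blocks, implement Step 1.

**The routine $\mathcal A$.** Node $v$ has two inputs: $x_v$ and an optional *estimate*. The estimate is $Ny_v[i]$ for the latest earlier attempt $i$ with $a_v[i]>D$, if there is one.

1. Build the tree and the committee. Compute the checked sum $s$ of the $x_v$, with $U=Q$.
2. Let $e_v$ be the estimate of $v$, or $s$ if it has none. By bisection on $\{0,\dots,NQ\}$, find and publish the least $y$ such that at least $N/2$ nodes have $e_v\le y$.
3. Compute the checked sums of the indicators of $e_v\le y$ and of $e_v\ge y$, with $U=1$. Check that both are at least $N/2$.
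4. Take $y/N$ as the result, and run the alarm phase.

Since $m$, $n$, and $\log q$ are $O(L)$, the routine takes $O(DL)$ steps, and node $v$ sends $O(\deg(v)L^3)$ bits. If all nodes follow $\mathcal A$, no check fails, *whatever the inputs and random draws*.

**Lemma 3.** *Under Assumption 2 and $|\mathcal V_T|>N/2$, suppose that the trustworthy nodes follow $\mathcal A$ and receive their trustworthy neighbors' messages correctly. Except with probability $\varepsilon$, either one of them fails a check, or each checked sum $s$ is common to all of them and satisfies*

$$\sum_{v\in\mathcal V_T}z_v\le s\le\sum_{v\in\mathcal V_T}z_v+U|\mathcal V_M| . \tag{2}$$

*Proof.* We exclude two events. The first is that some bin contains no trustworthy node. This is impossible for $b=1$, and otherwise has probability at most $be^{-N/(2b)}\le\varepsilon/2$.

The second is that, in some hashing step, two distinct polynomials held by trustworthy nodes agree at the key of some trustworthy node. The polynomials are fixed before the keys are drawn. There are $3n$ hashing steps, so this has probability at most $3nN^3(2m+1)/q\le\varepsilon/2$.

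Assume that neither event occurs and that all trustworthy checks succeed. By Assumption 2, the trustworthy nodes agree on all published items and on the last label. The committee contains a trustworthy node, and its true keys are used.

We show by downward induction on $h$ that trustworthy nodes in the same block of height $h$ have the same label at that height. This holds for $h=n$. If two of them have equal labels at height $h\ge1$, their polynomials agree at a trustworthy key and are therefore equal. If they also lie in the same half, their labels at height $h-1$ are equal.

Labels of height $0$ contain identities, so trustworthy nodes have distinct positions. For a block $X$, let $H_X$ be the set of trustworthy nodes positioned in it. If $H_X\ne\emptyset$, let $s_X$ be the sum of their common label. We claim that

$$0\le s_X-\sum_{v\in H_X}z_v\le U\big(|X|-|H_X|\big).$$

This is clear at height $0$. At greater heights, all nodes of $H_X$ hold the same polynomial. A half containing a trustworthy node contributes that node's label, which satisfies the bound by induction. A half containing none satisfies it by the range check. Adding the two bounds proves the claim, and height $n$ gives (2). ∎

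### B. Simulating the Nodes that Have Been Cut Off

We now run $\mathcal A$ so that coalitions of diameter at most $\rho$ cannot interrupt it. Nodes that are cut off are simulated by the nodes around them, so no restart is needed. All broadcasts have range $3\rho+4$, and all links start intact.

Each step $t$ of $\mathcal A$ is replaced by $N+1$ rounds. In the first, every node $u$ broadcasts its message $\beta_u[t]$, which may be silence. It also announces any inputs and random draws that $\mathcal A$ introduces at that step. The other $N$ rounds are a trust evaluation, where $\mathcal P$ consists of the paths that lie within $\rho$ hops of their last node.

At the end of step $t$, we make the following definitions.

- Node $u$ is *enclosed* if its component in the graph of intact links has at most $N/2$ nodes and lies in $B(u,\rho)$. An enclosed node remains enclosed.
- The *cluster* of an enclosed node is its component in the subgraph of $\mathcal G$ induced by all enclosed nodes.
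- Suppose that $u$ is enclosed and its cluster lies in $B(u,\rho)$. Simulate $\mathcal A$ on that cluster from the first step, using its members' announced inputs and draws and the broadcasts $\beta$ of their neighbors outside it. The *effective message* $\mu_u[t]$ is the message of $u$ at step $t$ of this simulation. In every other case, $\mu_u[t]=\beta_u[t]$.

A trustworthy node computes its messages from its own inputs and draws and from the earlier effective messages of all its neighbors in $\mathcal G$. A node is *deviant* at step $t$ if its broadcast differs from what this rule prescribes for its announced inputs and draws.

The range is sufficient. Whether $u$ is enclosed depends on broadcasts from $B(u,\rho+1)$. Hence $\mu_u[t]$ depends on broadcasts from $B(u,2\rho+2)$, and whether $z$ is deviant depends on broadcasts from $B(z,2\rho+3)$. A witness beginning at a neighbor of $v$ ends within $\rho+1$ hops of $v$ and lies in $B(v,2\rho+1)$. So $v$ needs only broadcasts from $B(v,3\rho+4)$.

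**Lemma 4.** *Under Assumptions 1 and 2 and $|\mathcal V_T|>N/2$, suppose that all trustworthy nodes take part.*

1. *For every $\rho$, we have $\mu_v[t]=\beta_v[t]$ for all trustworthy $v$ and all $t$.*
2. *If $\rho\ge d$, the effective messages of all nodes are those of the fault-free execution of $\mathcal A$ on $\mathcal G$ with the announced inputs and draws.*

*Proof.* No trustworthy node is deviant, so the links of $\mathcal G_T$ stay intact by Lemma 1. The component containing $\mathcal V_T$ has more than $N/2$ nodes. Thus no trustworthy node is enclosed, which proves part 1.

Let $\rho\ge d$. By Lemma 1, the intact component of a deviant node $z$ contains no trustworthy node at the end of the step. It therefore lies in the coalition of $z$, and so $z$ is enclosed. Every cluster is a connected set of malicious nodes, so it has diameter at most $\rho$. Thus all enclosed nodes are simulated.

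Let $\beta^*$ denote the messages of the fault-free execution, and assume that $\mu=\beta^*$ before step $t$. A node $u$ that is not enclosed at the end of step $t$ has never been deviant. Hence $\beta_u[t']=\beta_u^*[t']$ for all $t'\le t$, and in particular $\mu_u[t]=\beta_u^*[t]$.

The neighbors outside a cluster are not enclosed. The simulation of the cluster therefore receives exactly the fault-free messages, and it reproduces $\beta^*$ through step $t$. This completes the induction. ∎

### C. The Algorithm and Its Correctness

**Algorithm 2.** Attempt $0$ runs $\mathcal A$ at range one. Attempt $k\ge1$ runs $\mathcal A$ as in Section VI-B, with $\rho=2^{k-1}-1$. Participation and decisions follow Section V-A.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $|\mathcal V_T|>N/2$. Let the trustworthy nodes run Algorithm 2 with a known bound $D\le N$ on the diameters of $\mathcal G$ and $\mathcal G_T$.*

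1. *Every trustworthy node decides within $O(NDL^2)$ rounds. With probability at least $1-\delta$, the decisions are equal and admissible.*
2. *In every execution, each trustworthy node $v$ uses range at most $6d+4$ and transmits $O(\deg(v)L^4)$ bits in total.*
3. *If all nodes follow the algorithm, they decide on the exact average within $O(DL)$ rounds and use only range one.*

*Proof.* In a full attempt, trustworthy neighbors receive each other's messages correctly, by part 1 of Lemma 4. This gives (P1) and allows us to apply Lemma 3.

Let $k^*$ be the least $k\ge1$ with $2^{k-1}-1\ge d$. Since $d\le D$, we have $k^*\le K$. If attempt $k^*$ is full, part 2 of Lemma 4 shows that it reproduces a fault-free execution of $\mathcal A$. Such an execution has no alarm, even if the malicious nodes choose their draws adversarially. This proves (P3).

The range of attempt $k^*$ is $3\cdot2^{k^*-1}+1$. It equals $4$ if $d=0$. Otherwise $d\ge2^{k^*-2}$, and the range is at most $6d+1$.

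Whether an attempt is full is determined before it begins. So, except with probability $(K+1)\varepsilon=\delta$, the conclusion of Lemma 3 holds in all full attempts. On this event, we prove (P2) by induction.

Suppose that no trustworthy check fails in a full attempt. By (2), the first checked sum divided by $N$ is admissible. So is every trustworthy estimate divided by $N$, by induction.

Both checked counts are at least $N/2>|\mathcal V_M|$. By (2), there are trustworthy nodes $u,w$ with $e_u\le y\le e_w$. The admissible numbers form an interval, so the common result $y/N$ is admissible.

Suppose also that a trustworthy node decided on $y_0$ in an earlier attempt $i$. Its alarm time exceeded $2D$, so all trustworthy nodes had $a_v[i]>D$ by (P1). They all adopted the estimate $Ny_0$. By induction, every later update of an estimate had this same value. Hence $e_u=e_w=Ny_0$, and $y/N=y_0$. This proves (P2).

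Lemma 2 now gives termination, the range bound, and, on the event above, agreement and admissibility. There are $O(\log N)$ attempts, each of $O(NDL)$ rounds. In each, node $v$ sends its messages in $\mathcal A$, its inputs and draws, and at most $\deg(v)$ cuts. These total $O(\deg(v)L^3)$ bits. Part 3 follows because attempt $0$ then has no alarm and all $e_v$ equal the true sum. ∎

**Remark 2.** Theorem 3 counts transmitted bits. Silent rounds cost nothing, and a node must listen to all nodes within the current range. In both algorithms, an increase of the range can involve the whole network, not only the nodes near a coalition.

## VII. Conclusions and Future Work

In the synchronous multi-hop broadcast model with local topology knowledge, connectivity of the trustworthy nodes suffices for trustworthy averaging against colluding neighbors. The worst-case range required is exactly $d+2$, and it can be attained without knowing $d$. The two-hop range of [1] is the case $d=0$. With a trustworthy majority and randomization, a constant-factor larger range reduces the transmitted bits per neighbor to a polylogarithmic amount.

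We have not determined whether range $d+2$ and polylogarithmic communication can be achieved together. It also remains open whether the results extend to directed topologies, or to nodes that must learn their surroundings from untrusted reports.
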